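# HOMODYNE TOMOGRAPHY IS NEARLY OPTIMAL FOR ESTIMATING PURE STATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Homodyne detection is the standard way to measure a state of light, and it is natural to ask how much accuracy it loses against the best quantum measurement. This paper answers the question, up to an arbitrarily small power of the sample size $n$, for pure states of one mode observed with ideal detectors and uniformly random phases. For each $\kappa>0$ we construct an estimator whose mean square error in spectral norm is at most $C_\kappa n^\kappa\min_p\{p/n+\sum_{j>p}\rho_{jj}\}$ at every pure state $\rho$. Apart from the factor $n^\kappa$, this matches the minimax rate over all measurements, including collective ones, on nondegenerate classes of pure states defined by photon number tail bounds. The estimator needs no knowledge of the tails, but it uses exhaustive search. The proof rests on a new stability theorem for phase retrieval.

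*Key words and phrases:* Adaptive estimation, decoupling, density matrix, minimax rate, phase retrieval, quantum homodyne tomography, spectral norm.

## 1. Introduction

Many experiments in quantum optics aim to prepare a pure state of light and then reconstruct its density matrix from homodyne data. The matrix is infinite, so the attainable accuracy depends on how fast its entries decay. Two questions arise. What is the best convergence rate for homodyne data, and could a different measurement do better?

Artiles, Gill, and Guţă (2005) proved consistency of homodyne estimators, Butucea, Guţă, and Artiles (2007) found minimax rates for the Wigner function, and Kahn (2009) studied model selection. Wang and Xu (2015) derived spectral norm rates for thresholding estimators under decay and sparsity conditions. They left open the optimal rate and a data dependent choice of the truncation size. Becker et al. (2024) and Gandhari et al. (2024) gave finite sample bounds, the latter a sample size of order $p^{13/3}\epsilon^{-2}\log p$ for accuracy $\epsilon$ on $p$ levels. Recent optimality results for homodyne and related measurements, such as those of Chen et al. (2026), concern Gaussian states.

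With unrestricted measurements, a pure state on $p$ levels needs only about $p/\epsilon^2$ copies. Butucea, Guţă, and Nussbaum (2018) identified the corresponding nonparametric rate $n^{-\alpha/(2\alpha+1)}$ on Hermite–Sobolev classes and proposed it as a benchmark for homodyne tomography. See also Mele et al. (2024). To our knowledge, no homodyne estimator has been shown to reach this exponent.

We show that ideal single-mode homodyne tomography reaches it. One estimator attains the benchmark, up to a factor $n^\kappa$, uniformly over pure states. It chooses its own truncation size and requires no sparsity, no genericity of the state, and no adaptation of the phases. The main obstacle is that orthogonal states can have almost the same homodyne distribution. We prove that such ambiguities involve only about $\sqrt p$ of the $p$ degrees of freedom, and we construct tests that resolve them.

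Section 2 reviews the model. Section 3 defines the estimator and states the theorems. Section 4 gives concluding remarks. All proofs are in the Appendix.

## 2. Brief Review on Homodyne Tomography

Let $\mathcal H=L^2(\mathbb R)$, with inner product linear in its second argument. Let $e_1,e_2,\dots$ be the Hermite basis, so that $e_j$ has $j-1$ photons, and let $\mathcal H_p$ be the span of $e_1,\dots,e_p$. A state is a positive operator $\rho=(\rho_{j\ell})$ of unit trace. It is pure if $\rho=\psi\psi^*$ for a unit vector $\psi$. Its photon number tail is
$$\tau_p(\rho)=\sum_{j>p}\rho_{jj}.$$
We write $\|\cdot\|$ for the norm of a vector and the spectral norm of an operator. For unit vectors $\psi,\chi$ and $\Delta=\psi\psi^*-\chi\chi^*$,
$$\|\Delta\|^2=\|\Delta\psi\|^2=1-|\langle\psi,\chi\rangle|^2. \tag{2.1}$$
The Hilbert–Schmidt and trace norms of $\Delta$ are $\sqrt2\|\Delta\|$ and $2\|\Delta\|$.

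Let $\mathbf Qf=xf$ and $\mathbf Pf=-\mathrm if'$. Homodyne tomography draws $\phi$ uniformly from $[0,\pi)$ and measures $\mathbf X_\phi=\mathbf Q\cos\phi+\mathbf P\sin\phi$. The data are $n$ independent pairs $(X,\phi)$, whose joint density we denote by $h_\rho$.

## 3. Density Matrix Estimation

### 3.1. Homodyne data and free evolution

Put $U_t=e^{-\mathrm it\mathbf P^2/2}$, $Uf(x,t)=U_tf(x)$ and $\Omega=\mathbb R\times[0,1]$. Since $U_t^*\mathbf QU_t=\mathbf Q+t\mathbf P$, an observation with $\phi<\pi/4$ gives a point $(x,t)=(X/\cos\phi,\tan\phi)$ of $\Omega$ with subprobability density
$$\frac{|U\psi(x,t)|^2}{\pi(1+t^2)}. \tag{3.1}$$
The phases in $[m\pi/4,(m+1)\pi/4)$, $m=0,1,2,3$, give the same model after the rotation $e_j\mapsto e^{-\mathrm ijm\pi/4}e_j$, which preserves $\mathcal H_p$. We call these four ranges sectors. The superscript $(m)$ denotes the rotation and is dropped when the sector is fixed.

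For a finite rank operator $A$, define $G_A$ by linearity from $G_{fg^*}=Uf\,\overline{Ug}$. Let a hat denote the unitary Fourier transform in $x$, and let $|\partial|$ be the Fourier multiplier $|y|$. Set
$$[F,G]=\int_0^1\!\!\int|y|\,\overline{\hat F(y,t)}\,\hat G(y,t)\,dy\,dt,\qquad [F]=[F,F]^{1/2}.$$
We have $\hat G_A(y,t)=(2\pi)^{-1/2}\mathrm{Tr}(Ae^{-\mathrm iy(\mathbf Q+t\mathbf P)})$, and the four rotations of $\{(y,ty):0\le t\le1\}$ tile the plane. The Plancherel formula for Weyl operators therefore gives
$$\mathrm{Tr}(A^*B)=\sum_{m=0}^3[G_{A^{(m)}},G_{B^{(m)}}]. \tag{3.2}$$

Let $\mathcal B_R$ be the space of $f\in\mathcal H$ with Fourier support in $[-R,R]$. Take $R=4\sqrt p$ and let $\Pi$ project onto $\mathcal B_R$. For $\chi\in\mathcal H_p$, the ladder relations give $\|\mathbf X_\phi^p\chi\|^2\le(4p)^p\|\chi\|^2$. By Markov's inequality, for $0\le t\le1$,
$$\|\chi-\Pi\chi\|\le2^{-p}\|\chi\|,\qquad \|U_t\Pi\chi\|_{L^2(|x|>2R)}\le2^{1-p}\|\chi\|. \tag{3.3}$$

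### 3.2. Estimation

Fix $\kappa>0$, and put $\sigma=\min(\kappa,1/2)/11$ and $N=\lceil n^\sigma\rceil$. Let $p$ range over the powers of two in $[\log_2n,n]$. For each $p$ set
$$R=4\sqrt p,\qquad\delta=N^2R/\sqrt n,\qquad L_i=N^i,$$
and let $I$ be the largest index with $L_I\le R$. For large $n$ we have $I\le1/\sigma$.

Let $0\le i\le I$ and $L=L_i$. A *cell* of level $i$ consists of a time $t_0\in L^{-2}\mathbb Z\cap[0,1)$ and one of the intervals $[x_0,x_0+R/L^2]$ that partition $[-2R,2R]$. Its *box* is
$$B=\{|x-x_0|\le RN^3/L^2,\ \ t_0\le t\le t_0+L^{-2}\}.$$
Split the sample into two halves and proceed as follows.

1. For every sector and box, use the first half to form an estimator $g_B$ of $|U\psi|$ on $B$, by the robust tests specified in Section A.5.

2. Fix a finite $1/n$-net of the unit sphere of $\mathcal H_p$. Let $S$ consist of the net points $\chi$ such that, in all sectors and at all levels,
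$$L\,\big\||U\Pi\chi|-g_B\big\|_{L^2(B)}\le\delta\quad\text{for every box }B. \tag{3.4}$$

3. Proposition 2 associates finite families of test functions $F$ with $S$. Estimate each $[F,G_\rho]$ from the second half by a median of means $\ell(F)$. Choose $\chi\in S$ to minimize the largest value of $|\ell(F)-[F,G_{\chi\chi^*}]|$ over all sectors and tests, and set $\hat\rho_p=\chi\chi^*$.

4. Put $r_p=N^5\sqrt{p/n}$. Following Lepskii (1990), let $\hat p$ be the smallest $p$ with $\|\hat\rho_p-\hat\rho_{p'}\|\le2r_{p'}$ for all $p'\ge p$. Set $\hat\rho=\hat\rho_{\hat p}$.

If $S$ is empty, if $N^2\delta>1$, or if $n$ is below a threshold depending on $\kappa$, set $\hat\rho_p=e_1e_1^*$.

### 3.3. Asymptotic theory

**Theorem 1.** *For every $\kappa>0$ there is a constant $C_\kappa$ such that, for all $n$ and every pure state $\rho$,*
$$E\|\hat\rho-\rho\|^2\le C_\kappa\,n^{\kappa}\min_{p\ge1}\Big\{\frac pn+\tau_p(\rho)\Big\}.$$

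The constant does not depend on the state. Since $\hat\rho$ is pure, the same rate holds for squared trace distance and for infidelity. The next theorem is a standard lower bound, stated in the form that matches Theorem 1.

**Theorem 2.** *Let $1\ge t_1\ge t_2\ge\dots\ge0$ with $t_1\ge1/n$. Let $\mathcal P$ be the class of pure states with $\tau_p(\rho)\le t_p$ for all $p$. There is an absolute constant $c>0$ such that every estimator $\check\rho$, based on any measurement of $\rho^{\otimes n}$, satisfies*
$$\sup_{\rho\in\mathcal P}E\|\check\rho-\rho\|^2\ge c\min_{p\ge1}\Big\{\frac pn+t_p\Big\}.$$

On all these classes at once, homodyne tomography is thus within a factor $C_\kappa n^\kappa$ of the best measurement. Three cases follow.

| Pure states with | Minimax squared error, up to a factor $C_\kappa n^\kappa$ |
|---|---|
| support in $\mathcal H_p$, $2\le p\le n$ | $p/n$ |
| mean photon number at most $\mathcal E$, $1\le\mathcal E\le n$ | $(\mathcal E/n)^{1/2}$ |
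| $\tau_p\le Cp^{-2\alpha}$, with $C,\alpha>0$ fixed | $n^{-2\alpha/(2\alpha+1)}$ |

For the second row take $t_p=\min(1,\mathcal E/p)$. The states used to prove Theorem 2 then have mean photon number at most $\mathcal E$. The classes in the third row contain the Hermite–Sobolev classes.

A pure state satisfying the decay condition A1 of Wang and Xu (2015) has $\tau_p\le C p^{-2\alpha}/\rho_{jj}$ whenever $p\ge j$ and $\rho_{jj}>0$. The third upper bound therefore applies to it without their sparsity condition A2. It is faster than their rate when their sparsity index exceeds $1/(4\alpha+1)$.

Theorem 1 does not follow from a uniform bound on spectral distance by Hellinger distance. The even and odd superpositions of two coherent states at distance of order $\sqrt p$ are orthogonal, yet their homodyne laws have squared Hellinger distance $O(p^{-1/2})$. What survives is stability up to a list.

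**Theorem 3.** *For every $\kappa>0$ there is a constant $C_\kappa$ with the following property. For all $p\ge1$, $0<\delta<1$ and pure $\rho$, the unit vectors $\chi\in\mathcal H_p$ with $\|h_{\chi\chi^*}^{1/2}-h_\rho^{1/2}\|_{L^2}\le\delta$ can be covered by*
$$\exp\{C_\kappa\,p^{1/2+\kappa}\log(2/\delta)\}$$
*balls of radius $C_\kappa p^\kappa\delta$ in $\mathcal H$.*

Counting parameters would give $p$ in place of $p^{1/2+\kappa}$. A local form of Theorem 3 explains the rate in Theorem 1. Up to powers of $N$, the tests needed at level $i$ have log-cardinality $R/L_i$ and variance $RL_i$. The product is $R^2=16p$ at every level.

## 4. Concluding Remarks

For pure states of one mode, ideal homodyne detection with random phases has the same minimax exponent as the best collective measurement on the classes of Theorem 2. The truncation size can be selected from the data without changing that exponent.

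Several questions remain. We have not determined whether $n^\kappa$ can be replaced by a logarithm or a constant. The estimator searches over exponentially many candidates, and a polynomial time version would be valuable. Purity is used in an essential way, and we make no claim for mixed states, inefficient detectors, or several modes.

## Appendix: Proofs

### A.1. Conventions and standard tools

Write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm and $\langle x\rangle=(1+x^2)^{1/2}$. We have $\|Uf\|_2=\|f\|$. For $z=(x,t)$ there is $v_z\in\mathcal B_R$ with $\|v_z\|^2\le R$ and $Uf(z)=\langle v_z,f\rangle$ on $\mathcal B_R$.

Constants $c,C>0$ may depend on fixed exponents such as $\kappa$ and $\sigma$. The notation $A\lessapprox B$ means $A\le C_\epsilon R^\epsilon B$ for every $\epsilon>0$. A quantity is *small* if it is $O(R^{-c})$ for some $c>0$. The *width* of $\mathcal K\subset\mathcal H$ is $E\sup_{\Psi\in\mathcal K}\mathrm{Re}\langle\Psi,\mathfrak g\rangle$, where $\mathfrak g$ is standard white noise.

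We use four standard results.

- **Sudakov's inequality** (Vershynin (2018)). A set of width $w$ has an $s$-net of size $\exp(Cw^2/s^2)$.
- **The operator Khintchine inequality** (Buchholz (2001)). For independent standard normal $g_j$ and integers $q\ge1$,
$$E\Big\|\sum g_jA_j\Big\|\le C\sqrt q\,\Big\{\mathrm{Tr}\Big(\sum A_jA_j^*\Big)^q+\mathrm{Tr}\Big(\sum A_j^*A_j\Big)^q\Big\}^{1/(2q)}.$$
- **Robust testing** (Birgé (2006)). From $n$ observations one can select a member of a finite family $\mathcal Q$ of laws whose squared Hellinger error is at most $C\{d^2+(\log|\mathcal Q|+z)/n\}$ with probability at least $1-e^{-z}$, for $z\ge1$. Here $d$ is the Hellinger distance from the true law to $\mathcal Q$.
- **Median of means** (Lugosi and Mendelson (2019)). For $1\le z\le cn$, the mean of a variable with variance $V$ can be estimated within $C\sqrt{Vz/n}$ with probability at least $1-e^{-z}$.

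In Sections A.2 and A.3, $R$ is a free parameter.

### A.2. Estimates for the free evolution

Fix a Schwartz function $\gamma$ with Fourier support in $[-1,1]$ and $2\pi\sum_k|\hat\gamma(\xi-k)|^2=1$. The functions $\gamma_{jk}(x)=e^{\mathrm ikx}\gamma(x-j)$, $j,k\in\mathbb Z$, form a Parseval frame. For every $A$,
$$|U\gamma_{jk}(x,t)|\le C_A\langle t\rangle^A\langle x-j-kt\rangle^{-A}.$$
For $f\in\mathcal B_D$ with $D\ge1$, put $c_{jk}=\langle\gamma_{jk},f\rangle$ and
$$M_f(x,t)=\sum_{j,k}|c_{jk}|^2\langle x-j-kt\rangle^{-2}.$$
Only $|k|\le2D$ occur. Directly from the definition and the Cauchy–Schwarz inequality,
$$\int M_f\,dx=\pi\|f\|^2,\qquad |Uf|^2\le CD\langle t\rangle^4M_f,\qquad \frac{M_f(x,t)}{M_f(x',t')}\le C(1+|x-x'|+D|t-t'|)^2. \tag{A.1}$$

The deep input is the refined decoupling theorem of Guth, Iosevich, Ou, and Wang (2020, Theorem 4.2), in the equivalent form given by Du et al. (2023, Theorem 1.1(a)). For the parabola and exponent six, the rescaling $(x,t)\mapsto(Dx,D^2t)$ turns it into the following statement.

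*For each $\epsilon>0$ there is $\beta\in(0,\epsilon)$ as follows. Let $\mathbb W$ be a set of indices with $|j|,|k|\le10D$. Let $Y\subset[-2D,2D]\times[-2,3]$ be a union of lattice rectangles of size $1\times D^{-1}$, each meeting at most $m$ of the tubes $\{|x-j-kt|\le D^\beta\}$, $(j,k)\in\mathbb W$. Then*
$$\int_Y\Big|\sum_{\mathbb W}c_{jk}U\gamma_{jk}\Big|^6\le C_\epsilon D^\epsilon m^2\sum_{\mathbb W}|c_{jk}|^6. \tag{A.2}$$

**Lemma 1.** *For $f\in\mathcal B_D$ and $\epsilon>0$, we have $\int_{\mathbb R\times[-1,2]}|Uf|^6M_f^{-2}\le C_\epsilon D^\epsilon\|f\|^2$.*

*Proof.* Consider the block $[-D,D]\times[-1,2]$. A part of $Uf=\sum c_{jk}U\gamma_{jk}$ that is $O(M_f^{1/2})$ contributes at most $C$ times the integral of $M_f$ over the block.

Two kinds of terms are of this size. By Cauchy–Schwarz, any collection of terms with $|x-j-kt|\ge D^\beta$ sums to $O(M_f^{1/2})$. This covers $|j|>10D$. Next let $c_*$ be the largest $|c_{jk}|$ with $|j|\le10D$. The remaining terms with $|c_{jk}|\le c_*D^{-2}$ sum to $O(c_*/D)=O(M_f^{1/2})$.

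Split the other terms into $O(\log2D)$ classes $\mathbb W$ on which $\mu<|c_{jk}|\le2\mu$. On rectangles meeting no tube of a class, that class contributes $O(M_f^{1/2})$. On rectangles meeting between $m/2$ and $m$ of its tubes, $M_f\ge cm\mu^2D^{-2\beta}$. There (A.2) bounds its contribution by $C_\epsilon D^{5\epsilon}\sum_{\mathbb W}|c_{jk}|^2$.

Sum over dyadic $m$, over classes, and over the translates of the block by multiples of $\lceil D\rceil$. Each index belongs to the classes of boundedly many blocks. ∎

**Lemma 2.** *Let $\varphi\in L^2(\Omega)$. On $\mathcal B_R\times\mathcal B_R$, the forms $\int\varphi\,Uf\,Ug$ and $\int\varphi\,Uf\,\overline{Ug}$ have squared Hilbert–Schmidt norms at most*
$$C\|\varphi\|_2^2\qquad\text{and}\qquad C\int_0^1\!\!\int\min(R,|y|^{-1})\,|\hat\varphi(y,t)|^2\,dy\,dt,$$
*respectively.*

*Proof.* Let $\Phi(y,\omega)=(2\pi)^{-1}\int_\Omega\varphi\,e^{\mathrm i(xy-t\omega)}$. Both $\sup_\omega|\Phi|^2$ and $\int|\Phi|^2d\omega$ are at most $C\int_0^1|\hat\varphi(-y,t)|^2dt$. With $s=\xi+\xi'$ and $y=\xi-\xi'$, the forms have frequency kernels $\Phi(s,(s^2+y^2)/4)$ and $\Phi(y,sy/2)$.

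For the first kernel, integrate in $y$, using the supremum bound on $|y|\le1$ and the integral bound elsewhere. For the second, integrate over $|s|\le2R$ and use the better of the two bounds. ∎

The next two lemmas show that a solution with no interference fringes has few degrees of freedom. Fix $0<\nu<1/10$, let $R$ be large, and put $K=R^\nu$.

Take an even Schwartz probability density with Fourier support in $[-1,1]$, and dilate it to frequency scale $K^4$ to get $\theta_1$. Take a real even Schwartz kernel whose multiplier is one on $[-1,1]$, and dilate it to frequency scale $K^3$ to get $\theta_2$. Put
$$\theta=\theta_1+\theta_2-\theta_1*\theta_2,\qquad HF=F-\theta*F,$$
with convolution in $x$. The multiplier of $H$ is zero for $|y|\le K^3$ and one for $|y|\ge K^4$. Also $\int|\theta|\langle x\rangle^4\le C$. The negative part $\theta_-$ has integral at most $\int|\theta_2-\theta_1*\theta_2|\le C/K$.

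**Lemma 3.** *Let $K^6\le D\le2R$. Let $f=\sum_Jf_J$, where the Fourier supports of the $f_J$ lie in intervals $J$ that are $D/K^2$-separated and contained in one interval of length $D$. With $h=|Uf|^2$ and $h_J=|Uf_J|^2$,*
$$\|h-\max_Jh_J\|_1+\sum_J\|Hh_J\|_1\lessapprox\|f\|^{3/2}\big(\|Hh\|_1+\|f\|^2/K\big)^{1/4}.$$

*Proof.* A frequency shift only shears $\Omega$, so assume $f\in\mathcal B_D$. Let $M=M_f+\epsilon_0$ with $\epsilon_0>0$. Choose a Schwartz function $\vartheta\ge0$ with Fourier support in $[-1,1]$ and $\vartheta\ge1$ on $[-1,1]$. Let $w$ be the convolution of $1_\Omega/M$ with $D\vartheta(x)\vartheta(Dt)$. Its space-time Fourier support lies in $[-1,1]\times[-D,D]$. By (A.1), $w\ge c/M$ on $\Omega$, and $w\le C\omega/M$ everywhere, where $\omega(t)=\langle D\,\mathrm{dist}(t,[0,1])\rangle^{-20}$.

We claim that the functions $H(Uf_J\overline{Uf_{J'}})$ are orthogonal in $L^2(w)$. This is a version of the biorthogonality of Fefferman (1973). Their space-time frequencies are $(y,-ya)$, where $y=\xi-\xi'$, $a=(\xi+\xi')/2$, $\xi\in J$, $\xi'\in J'$ and $|y|\ge K^3$. A nonzero inner product requires $|y_1-y_2|\le1$ and $|y_1a_1-y_2a_2|\le D$, and hence $|a_1-a_2|\le2D/K^3$. Then $|\xi_1-\xi_2|$ and $|\xi_1'-\xi_2'|$ are below $D/K^2$, so the two ordered pairs of intervals agree.

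The operator $H$ fixes the terms with $J\ne J'$. Therefore
$$\int w\sum_{J\ne J'}h_Jh_{J'}+\int w\sum_J(Hh_J)^2=\int w(Hh)^2,$$
and the first integral also equals $\int w(h-\sum_J h_J)^2$. By Cauchy–Schwarz and Lemma 1, with (A.1) used for $t\notin[-1,2]$,
$$\int w(Hh)^2\le C\Big(\int\omega|Hh|\Big)^{1/2}\Big(\int\frac{\omega h^3}{M^2}\Big)^{1/2}\lessapprox\|f\|\big(\|Hh\|_1+\|f\|^2/D\big)^{1/2}.$$

Put $s=\sum_Jh_J-\max_Jh_J$, so that $s^2\le\sum_{J\ne J'}h_Jh_{J'}$. Let $\epsilon_0\downarrow0$ and use $\|F\|_1^2\le\pi\|f\|^2\int_\Omega F^2/M_f$. This gives the asserted bound for the $L^1$ norms of $s$, of $h-\sum_J h_J$, and of $\{\sum_J(Hh_J)^2\}^{1/2}$.

Finally, $Hh_J$ has integral zero, and $Hh_J\le h_J+\theta_-*h_J$. Using this inequality at each point for all but a maximizing $J$ gives
$$\tfrac12\sum_J\|Hh_J\|_1=\int_\Omega\sum_J(Hh_J)_+\le\Big\|\Big\{\sum_J(Hh_J)^2\Big\}^{1/2}\Big\|_1+\|s\|_1+\frac{C\|f\|^2}K.\qquad∎$$

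From now on $\Omega_0=[-R,R]\times[0,1]$.

**Lemma 4.** *There are $c=c(\nu)>0$ and a set $\mathcal K$ of vectors of norm at most $2$, with width $\lessapprox K^3\sqrt R$, such that the following holds. For every $f\in\mathcal B_R$ with $\|f\|\le2$, some $\Psi\in\mathcal K$ satisfies*
$$\int_{\Omega_0}|Uf|^2-\mathrm{Re}\langle\Psi,f\rangle\lessapprox\big(\|H|Uf|^2\|_1+1/K\big)^c.$$

*Proof.* Put $D_i=2RK^{-i}$, and let $m$ be the last index with $D_m\ge K^5$. Then $m\le2/\nu$ and $D_m<K^6$.

For $1\le i\le m$, delete from the frequency axis a $D_i$-periodic family of gaps of length $D_i/K$. By averaging over shifts, we may choose each family to carry at most $4/K$ of the mass of $|\hat f|^2$. The remaining function $f'$ satisfies $\|f-f'\|\le CK^{-1/2}$.

Let $\mathcal J_i$ be the set of components of $[-R,R]$ left by the first $i$ families. Let $\Pi_J$ be the frequency projection onto $J$, and put $f_J=\Pi_Jf'$ and $h_J=|Uf_J|^2$. Apply Lemma 3 to each member of $\mathcal J_{i-1}$ and its subintervals in $\mathcal J_i$, and sum by Hölder's inequality. With $b_i=\sum_{\mathcal J_i}\|Hh_J\|_1$, this gives
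$$\Big\|\max_{\mathcal J_{i-1}}h_J-\max_{\mathcal J_i}h_J\Big\|_1+b_i\lessapprox(b_{i-1}+1/K)^{1/4}.$$
After $m$ steps, $\big\||Uf|^2-\max_{\mathcal J_m}h_J\big\|_1$ obeys the bound in the lemma.

Choose $t$ at which $\int_{-R}^R\max_{\mathcal J_m}h_J\,dx$ is at least its time average. Partition $[-R,R]$ into sets $A_J$ according to the maximizing $J$, and put
$$\Psi=U_{-t}\sum_{J\in\mathcal J_m}\Pi_J(1_{A_J}U_tf_J).$$
Then $\|\Psi\|\le2$. Since $\Pi_Jf=f_J$ for $J\in\mathcal J_m$, we also have $\langle\Psi,f\rangle=\int_{-R}^R\max_J h_J(x,t)\,dx$.

Let $\mathcal K$ be the set of all such $\Psi$. Each satisfies
$$|\langle\Psi,\mathfrak g\rangle|\le2\sqrt{2R}\,\sup|U\Pi_J\mathfrak g(x,t)|,$$
with the supremum over $(x,t)\in\Omega_0$ and intervals $J\subset[-R,R]$ of length at most $K^6$. This Gaussian field has variance at most $CK^6$ and covering numbers at most $(R/s)^C$ at scale $s\le K^3$. By Dudley's bound its expected supremum is at most $CK^3\sqrt{\log R}$. ∎

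### A.3. Stability up to a list

The main step bounds the number of solutions that stay near a prescribed field of circles. The centres and radii are arbitrary, which allows the result to be applied at every accuracy.

**Proposition 1.** *Fix $0<\kappa<1$ and let $R$ be large enough, depending only on $\kappa$. Let $b$ and $g\ge0$ be any measurable functions on $\Omega_0$. The set of $f\in\mathcal B_R$ with*
$$\|f\|\le1,\qquad\|Uf\|_{L^2(\Omega\setminus\Omega_0)}\le R^{-\kappa},\qquad\big\||Uf+b|-g\big\|_{L^2(\Omega_0)}\le R^{-\kappa}$$
*splits into at most $\exp(R^{1+\kappa})$ parts of diameter at most $1/2$.*

*Proof.* Otherwise the set contains a finite $1/4$-separated subset $Z$ with $\log|Z|>R^{1+\kappa}$. We derive a contradiction in five steps. The conditioning in the first two is in the spirit of Barak, Kothari, and Steurer (2017) and Eldan (2018).

*Step 1: a distribution that short descriptions cannot predict.* Let $\mu(Z')$ be the mean of a nonempty $Z'\subset Z$. Choose $Z'$ to maximize
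$$\|\mu(Z')\|^2+2R^{-1-\kappa}\log|Z'|.$$
The maximum exceeds $2$, so $|Z'|\ge2$. Let $f$ be uniform on $Z'$, put $\eta=f-Ef$, and absorb $UEf$ into $b$. Then $\|\eta\|\le2$, and separation gives $E\|\eta\|^2\ge1/64$.

Let $Y$ be a function of $f$ with at most $e^\ell$ values, and let $Z'_Y$ be its fibre. Maximality gives
$$E\|E(\eta|Y)\|^2=E\|\mu(Z'_Y)\|^2-\|\mu(Z')\|^2\le2R^{-1-\kappa}E\log\frac{|Z'|}{|Z'_Y|}\le2R^{-1-\kappa}\ell. \tag{A.3}$$

*Step 2: a common majorant.* Fix a realization of $\eta$, with frame coefficients $c_{jk}$. Indices with $|j|>4R$ contribute at most $4R^{-2}$ to $M_\eta$ on $\Omega_0$. Make $m=\lceil CR\log R\rceil$ independent draws. Each gives an index $(j,k)$ with $|j|\le4R$ with probability $|c_{jk}|^2/4$, and is otherwise blank. Put
$$M=R^{-1}+m^{-1}\sum_{\text{drawn }(j,k)}\langle x-j-kt\rangle^{-2}.$$
Apply Chernoff's lower tail bound at the $O(R^2)$ points of a $1\times R^{-1}$ grid. With (A.1), it shows that some outcome satisfies $M_\eta\le CM$ on $\Omega_0$. Fix such an outcome $Y_0$ for each $\eta$. The variable $Y_0$ takes at most $\exp(CR\log^2R)$ values.

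On each fibre of $Y_0$, maximize the conditional value of $E\|E(\eta|Y)\|^2$ over $Y$ with at most $\exp(R^{1+\kappa/2})$ values. By (A.3), applied to the pair $(Y_0,Y)$, this maximum has mean $O(R^{-\kappa/2})$. Also $E(\|\eta\|^2|Y_0)\ge1/128$ with probability at least $1/512$. By Markov's inequality we can condition on one fibre so that, from now on,
$$E\|\eta\|^2\ge1/128,\qquad E\|E(\eta|Y)\|^2\le CR^{-\kappa/2} \tag{A.4}$$
for every $Y$ with at most $\exp(R^{1+\kappa/2})$ values.

The function $M$ is now fixed. Write $u=U\eta$. By Lemma 1 and Cauchy–Schwarz, every realization satisfies
$$M\ge1/R,\qquad\int_{\Omega_0}M\le C,\qquad\int_{\Omega_0}|u|^4/M\lessapprox1. \tag{A.5}$$
We shall use the following consequence of (A.4).

**(W)** *If $\Psi$ is a function of $\eta$ with $\|\Psi\|\lessapprox1$ whose range has width at most $R^{1/2+\kappa/8}$, then $E\langle\Psi,\eta\rangle$ is small.*

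Indeed, Sudakov's inequality gives a $CR^{-\kappa/8}$-net of the range of size $\exp(R^{1+\kappa/2})$. Apply (A.4) with $Y$ the net point nearest to $\Psi$.

*Step 3: moments.* Let $v=E|u|^2$ and $d=|u+b|-g$. Define $H$ with $\nu=\kappa/30$, and put
$$\Gamma=Ed^2+|Eu|^2+|Eu^2|+M^{-1/2}\big|E|u|^2u\big|.$$
We show that $\int_{\Omega_0}\Gamma$ and $\|Hv\|_1$ are small. The first two terms of $\Gamma$ are covered by the hypothesis and by (A.4) with constant $Y$.

For the third term, write $\int_{\Omega_0}|Eu^2|=E\int\varphi u^2$ with $|\varphi|=1_{\Omega_0}$. The form $\int\varphi\,Uf\,Ug$ has norm at most one and, by Lemma 2, Hilbert–Schmidt norm $O(\sqrt R)$. Hence $\int\varphi u^2=\langle\Psi,\eta\rangle$, where $\Psi$ is bounded and its range has width $O(\sqrt R)$. So (W) applies.

For $Hv$ on $|x|\le2R$, argue in the same way with $\int\varphi|u|^2$ and $\varphi=H(1_{|x|\le2R}\,\mathrm{sign}\,Hv)$. This $\varphi$ is bounded, satisfies $\|\varphi\|_2^2\le CR$, and has no frequencies in $[-1,1]$. On $|x|>2R$, the integral of $|Hv|$ is small by the hypothesis on $\Omega\setminus\Omega_0$ and the decay of $\theta$.

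The integral of the last term of $\Gamma$ equals $E\,\mathcal C(\eta,\eta,\eta)$, where
$$\mathcal C(f_1,f_2,f_3)=\int\varphi\,Uf_1\,Uf_2\,\overline{Uf_3}\quad\text{on }\mathcal B_R^3,\qquad|\varphi|=M^{-1/2}1_{\Omega_0}.$$
Here $\|\varphi\|_\infty^2\le R$ and $\|\varphi\|_2^2\le2R^2$. By Lemma 2,
$$\|\mathcal C(\cdot,\cdot,f)\|_{HS}^2\le C\|\varphi Uf\|_2^2\le CR\|f\|^2,\qquad\|\mathcal C(f,\cdot,\cdot)\|_{HS}^2\le CR\|f\|^2+Cq(f),$$
where
$$q(f)=\int_0^1\!\!\int_{|y|\le1}\min(R,|y|^{-1})\,|\widehat{\varphi Uf}(y,t)|^2\,dy\,dt.$$
Summing the first bound over an orthonormal basis gives $\|\mathcal C\|_{HS}^2\le CR^3$.

By Bessel's inequality the quadratic form $q$ has trace at most $CR^2\log R$. Its eigenvalues above $R$ therefore span a space $\mathcal V$ of dimension at most $CR\log R$. On $\mathcal V^\perp\times\mathcal B_R$, both variance operators of the Gaussian form $\mathcal C(\cdot,\mathfrak g,\cdot)$ have norm at most $CR$ and trace at most $CR^3$. The Khintchine inequality, with exponent $\lceil\log R\rceil$, bounds its expected norm there by $C\sqrt{R\log R}$.

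Let $Y$ record the projection of $\eta$ onto $\mathcal V$ to accuracy $R^{-2}$, and put $\tilde\eta=\eta-E(\eta|Y)$. Then $E\|\eta-\tilde\eta\|^2$ is small by (A.4), and $U\tilde\eta$ satisfies the last bound of (A.5) by convexity. By Hölder's inequality,
$$E\,\mathcal C(\eta,\eta,\eta)-E\,\mathcal C(\tilde\eta,\eta,\tilde\eta)\quad\text{is small}.$$
Write $\mathcal C(\tilde\eta,\cdot,\tilde\eta)=\langle\Psi,\cdot\rangle$. By (A.5), $\|\Psi\|\lessapprox1$. The component of $\tilde\eta$ in $\mathcal V$ has norm at most $2R^{-2}$, so the range of $\Psi$ has width at most $C\sqrt{R\log R}+CR^{-2}\|\mathcal C\|_{HS}$. Now (W) completes the step.

*Step 4: the modulus is almost deterministic.* Choose $\Lambda=R^c$ with $\int_{\Omega_0}\Gamma\le\Lambda^{-5}$. Call a point of $\Omega_0$ good if
$$M\le\Lambda v,\qquad E|u|^4\le\Lambda Mv,\qquad\Gamma\le\Lambda^{-4}v.$$
By (A.5) and the hypothesis on $\Omega\setminus\Omega_0$, the integral of $v$ over all other points of $\Omega$ is small.

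At a good point, rescale $u,b,g$ so that $v=1$. Then $E|u|^4\le\Lambda^2$, while $|Eu|$, $|Eu^2|$, $|E|u|^2u|$ and $(Ed^2)^{1/2}$ are at most $\Lambda^{-2}$. Also $g\le|b|+2$. Multiply the identity
$$d\,(|u+b|+g)=|u|^2+b\bar u+\bar bu+|b|^2-g^2$$
by $u-Eu$ and take expectations. The left side is $O(\Lambda^{-2}(\Lambda+|b|))$, and the right side is $b+O(\Lambda^{-2}(1+|b|))$. Hence $|b|\le C/\Lambda$.

It follows that $E(|u|-g)^2\le C\Lambda^{-2}$, and so $E\big||u|^2-1\big|\le C/\Lambda$. Undoing the scaling and integrating, $E\big\||u|^2-v\big\|_1$ is small. By Step 3, $E\|H|u|^2\|_1$ is small.

*Step 5: contradiction.* Apply Lemma 4 to each realization of $\eta$. By Step 4 and Jensen's inequality, $\mathrm{Re}\,E\langle\Psi,\eta\rangle\ge1/128-o(1)$. But $K^3=R^{\kappa/10}$, so (W) shows that this expectation is small. ∎

**Proof of Theorem 3.** We may assume $\kappa<1$. For bounded $p$ the claim is a volume estimate. For large $p$, apply Proposition 1 with $R=8\sqrt p$, keeping $\Pi$ as in (3.3).

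Write $\rho=\psi\psi^*$. Consider a subset of the given vectors with diameter at most $r$, where $r\ge6R^\kappa\delta$, and fix a member $\chi_0$. By (3.1) and (3.3), the hypotheses hold for
$$f=\Pi(\chi-\chi_0)/r,\qquad b=U\chi_0/r,\qquad g=|U\psi|/r.$$
So the subset splits into $\exp(R^{1+\kappa})$ parts of diameter at most $2r/3$. Start from $r=2$ and repeat $O(\log(2/\delta))$ times. ∎

We need the following local version, with $N=\lceil n^\sigma\rceil$ as in Section 3.2.

**Lemma 5.** *Let $n$ be large, $1\le R\le n$, $\delta\ge1/n$ and $g\ge0$. The set of $f\in\mathcal B_R$ with $\|f\|\le1$ and*
$$\big\||Uf|-g\big\|_{L^2([-RN^3,RN^3]\times[0,1])}\le\delta$$
*splits into at most $\exp(RN^4)$ parts of diameter at most $N\delta$ in $L^2[-R,R]$.*

*Proof.* Suppose a subset has diameter at most $r$ in $L^2[-A,A]$, where $r\ge N\delta$ and $RN^3/2\le A\le RN^3$. Fix a member $f_0$. Put $W=RN$ and $A_j=A-(2j-1)W$ for $1\le j\le N$. For each member $f$, the norm of $f-f_0$ on one of the zones $\{||x|-A_j|\le W\}$ is at most $rN^{-1/2}$. Group the members by this $j$, and write $\mathbf 1$ for the indicator of $[-A_j,A_j]$.

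Let $0\le\zeta\le1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. For $0\le t\le1$, integration by parts shows that the convolution kernel of the contraction $U_t\zeta(\mathbf P/R)$ has $L^1$ norm $O(n^{-2})$ outside $[-W,W]$. Up to this error, its commutator with $\mathbf 1$ depends only on the values of a function in the chosen zone. Hence $\eta=\zeta(\mathbf P/R)\mathbf 1(f-f_0)/r$ satisfies $\|\eta\|\le1$ and
$$\|U_t\eta-\mathbf 1\,U_t(f-f_0)/r\|\le CN^{-1/2},\qquad0\le t\le1.$$

Apply Proposition 1 to these $\eta$, with parameter $RN^3\le n^2$, exponent $\sigma/8$, centres $\mathbf 1Uf_0/r$ and radii $\mathbf 1g/r$. Its hypotheses hold because $(RN^3)^{\sigma/8}\le N^{1/4}$. So the subset splits into $N\exp(RN^{13/4})$ parts of diameter at most $2r/3$ in $L^2[-A',A']$, where $A'=A-2RN^2$.

Starting from $r=2$ and $A=RN^3$, we finish in $O(\log n)$ steps, during which $A$ stays above $RN^3/2$. ∎

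### A.4. The test functions

We return to the parameters of Section 3.2, with $n$ large.

**Lemma 6.** *Let $\mathcal A$ be a subset of the unit ball, let $0<s\le1$, and let $P_1,\dots,P_m$ be orthogonal projections. Suppose each $P_j\mathcal A$ has an $s/2$-net of size at most $Q$. Then $\mathcal A$ splits into at most $(1+mQ)^{2/s^2}$ classes, within each of which $\max_j\|P_j(a-a')\|\le2s$.*

*Proof.* Given $a$, start from $b=0$. While $\|P_j(a-b)\|>s$ for some $j$, replace the component $P_jb$ by the net point nearest to $P_ja$. Each step lowers $\|a-b\|^2$ by at least $3s^2/4$. Classify $a$ by its sequence of steps. ∎

**Lemma 7.** *Let $f\in\mathcal B_R$ with $\|f\|\le1$, and let $L$ be a positive integer. Divide $[0,1]$ into windows $T$ of length $L^{-2}$. There are $f_T\in\mathcal B_R$ with $\sum_T\|f_T\|^2\le C$ and $|U(f-f_T)|^2\le L$ on $\mathbb R\times T$.*

*Proof.* Let $f-f_T$ be the projection of $f$ onto the closed, convex, balanced set
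$$\mathcal K_T=\{g\in\mathcal B_R:|Ug|^2\le L\text{ on }\mathbb R\times T\}.$$
Put $\nu_T=\sup_{g\in\mathcal K_T}|\langle f_T,g\rangle|$. The projection inequality gives
$$\mu_T:=\mathrm{Re}\langle f_T,f\rangle=\|f_T\|^2+\nu_T.$$

Van der Corput's lemma gives $|Uv_z(z')|\le C|t-t'|^{-1/2}$. Suppose $T,T'$ are at distance at least $qL^{-2}$ and $z\in\mathbb R\times T'$. Then $v_z\in C\sqrt{L/q}\,\mathcal K_T$, so $|Uf_T(z)|\le C\nu_T\sqrt{L/q}$. Thus $f_T\in C\nu_Tq^{-1/2}\mathcal K_{T'}$, and
$$|\langle f_{T'},f_T\rangle|\le C\nu_T\nu_{T'}q^{-1/2}.$$
Summing over every $(q+1)$st window, $\mu=\sum\mu_T$ satisfies
$$\mu^2\le\Big\|\sum f_T\Big\|^2\le\mu+Cq^{-1/2}\mu^2.$$
For a large absolute integer $q$ this gives $\mu\le2$. Add the $q+1$ residue classes. ∎

Write $U^Lf$ for the function equal to $U(f-f_T)$ on each window $T$.

**Lemma 8.** *Let $d,f\in\mathcal B_R$ with $\|d\|\le2$ and $\|f\|\le1$. Suppose $L\le R$ is a positive integer, $|Ud|^2\le CL$ on $\Omega$, and $F=Ud\,\overline{U^Lf}$. Then every unit vector $\psi\in\mathcal H$ satisfies*
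$$\|U\psi\cdot|\partial|F\|_2^2\le CRL\log^2n.$$
*The same bound holds with $L=R$ for $F=Ud\,\overline{Uf}$.*

*Proof.* Let $\partial=\partial/\partial x$. We use bilinear estimates of the type found by Ozawa and Tsutsumi (1998). For $g,g'\in\mathcal B_{2R}$,
$$\|\partial(Ug\,\overline{Ug'})\|_2^2+\|Ug\,\partial Ug'-Ug'\,\partial Ug\|_2^2\le CR\|g\|^2\|g'\|^2.$$
For $g\perp\mathcal B_{2R}$ and $g'\in\mathcal B_R$, the same bound holds for $\|Ug\,\partial Ug'\|_2^2$. All three follow from Plancherel's theorem, because the maps $(\xi,\xi')\mapsto(\xi\pm\xi',(\xi^2\pm\xi'^2)/2)$ are at most two-to-one off the diagonal and have Jacobian $|\xi-\xi'|$.

Put $u_1=Ud$ and $u_2=U^Lf$. Both have modulus at most $C\sqrt L$. Since $\sum\|f_T\|^2\le C$, the three estimates remain valid, with bound $CR\|g\|^2$, when $Ug'$ is replaced by $u_2$. If $u_3$ is the evolution of the component of $\psi$ in $\mathcal B_{2R}$, use the identity
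$$u_3\,\partial(u_1\bar u_2)=\bar u_2\,(u_3\partial u_1-u_1\partial u_3)+u_1\,\partial(u_3\bar u_2).$$
For the other component, use the product rule and the third estimate. Together these give $\|U\psi\,\partial F\|_2^2\le CRL$.

The spatial Fourier support of $F$ lies in $[-2R,2R]$. Decompose the multiplier $|y|$ smoothly into dyadic pieces, and separate those below $1/R$. This gives $|\partial|F=\lambda_1*\partial F+\lambda_2*F$, with $\int|\lambda_1|\le C\log R$ and $\int|\lambda_2|\le C/R$.

For the first term, apply Minkowski's inequality and the preceding bound to translates of $\psi$. The second term is at most $CL/R\le C$ pointwise. The last assertion has the same proof with $f_T=0$, because $|Ug|^2\le R\|g\|^2$ on $\mathcal B_R$. ∎

Put $\varepsilon=N^2\delta$ and suppose $\varepsilon\le1$. Let $\mathcal A$ consist of $S$ and of the vectors $\Delta\chi/\|\Delta\|$, where $\chi,\chi'\in S$, $\Delta=\chi\chi^*-\chi'\chi'^*$ and $\|\Delta\|\ge\varepsilon$. By (2.1), these are unit vectors of $\mathcal H_p$.

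**Proposition 2.** *Whatever the functions $g_B$, in each sector there are families $\mathcal F_0,\dots,\mathcal F_I$ of functions on $\Omega$, depending only on $S$, such that:*

*(i) $\log|\mathcal F_i|\le CN^4R/L_i$;*

*(ii) each $F\in\mathcal F_i$ has $[F]\le C$, and $\|U\psi\cdot|\partial|F\|_2^2\le CRL_{i+1}\log^2n$ for all unit $\psi$;*

*(iii) for all $a,\chi\in\mathcal A$ there are $F_i\in\mathcal F_i$ with $[G_{a\chi^*}-\sum_iF_i]\le1/8$.*

*Proof.* *Nets on cells.* For a cell of level $i$, put $L=L_i$ and
$$P=U_{-t_0}1_{[x_0,x_0+R/L^2]}U_{t_0}.$$
The unitary map
$$f\mapsto\tilde f,\qquad U\tilde f(x,t)=L^{-1/2}Uf(x_0+x/L,\ t_0+t/L^2) \tag{A.6}$$
sends $\mathcal B_R$ to $\mathcal B_{R/L}$. It turns (3.4) into the hypothesis of Lemma 5 with parameter $R/L$. Hence $P\Pi S$ splits into $\exp(N^4R/L)$ parts of diameter at most $N\delta$.

Each member of $\mathcal A$ is a combination of two members of $S$, with coefficients of modulus at most $1/\varepsilon\le n$. Discretizing the coefficients shows that $P\Pi\mathcal A$ has a $C/N$-net of log-size at most $3N^4R/L$.

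*Classes.* Let $s\in(0,1)$ be a constant to be chosen. At each level $i$ apply Lemma 6 twice to $\Pi\mathcal A$:

- to the projections $P$ of all level $i$ cells, with tolerance $s$;
- to the rank one projections onto $v_z$, for $z$ in an $n^{-3}$-grid of $[-2R,2R]\times[0,1]$, with tolerance $(L_i/R)^{1/2}$.

Take the common refinement of these two partitions and of those at higher levels. The resulting level $i$ partition has log-size at most $C_sN^4R/L_i$. The difference $d$ of two members of one class satisfies
$$\|Pd\|\le2s\ \text{ for every level $i$ cell},\qquad|Ud|^2\le CL_i\ \text{ on }\Omega. \tag{A.7}$$
Between grid points, the second bound follows because $Ud$ has Lipschitz constant $O(R^{5/2})$. For $|x|>2R$ it follows from (3.3) and $|Ud|^2\le2\|U_td\|_{L^2(|x|>2R)}\|\partial U_td\|$.

*The families.* Choose one representative in each class. Let $a_i,\chi_i$ represent the level $i$ classes of $\Pi a,\Pi\chi$. Then
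$$a_0\chi_0^*=a_I\chi_I^*+\sum_{i<I}\big\{(a_i-a_{i+1})\chi_i^*+a_{i+1}(\chi_i-\chi_{i+1})^*\big\}. \tag{A.8}$$
Put $F_I=Ua_I\,\overline{U\chi_I}$. For $i<I$ and $L=L_{i+1}$, put
$$F_i=U(a_i-a_{i+1})\,\overline{U^L\chi_i}+U^La_{i+1}\,\overline{U(\chi_i-\chi_{i+1})}.$$
Let $\mathcal F_i$ be the set of all such $F_i$. Each is determined by two level $i$ classes, which proves (i). The differences in $F_i$ satisfy (A.7) at level $i+1$, so Lemma 8 gives the second bound in (ii).

*The error from replacing $U$ by $U^L$.* Let $d$ be one of these differences, let $T=[t_0,t_0+L^{-2}]$, and let $g\in\mathcal B_R$. Put $d'=U_{t_0}d$ and $g'=U_{t_0}g$. Only frequencies $|y|\le2R$ occur in $Ud\,\overline{Ug}$. Substituting $z=(t-t_0)y$ and then using Plancherel's theorem in $y$,
$$\begin{aligned}
[1_T\,Ud\,\overline{Ug}]^2&\le\frac1{2\pi}\int_{|z|\le2R/L^2}\int|\langle g',e^{-\mathrm i(y\mathbf Q+z\mathbf P)}d'\rangle|^2\,dy\,dz\\
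&=\int|g'(x)|^2\int_{|z|\le2R/L^2}|d'(x-z)|^2\,dz\,dx\ \le\ C(s+1/n)^2\|g\|^2.
\end{aligned}$$
The last step uses (A.7) on at most five cells, and (3.3) outside $[-2R,2R]$.

Take $g=f_T$ from Lemma 7 and sum over the windows. Each replacement then changes the corresponding function by at most $C(s+1/n)$ in $[\,\cdot\,]$. With (3.2), this proves $[F_i]\le C$.

The four cells of level zero, together with (3.3), give $\|a-a_0\|+\|\chi-\chi_0\|\le C(s+1/n)$. By (A.8), the error in (iii) is at most $C(I+1)(s+1/n)$, with $C$ absolute. Since $I\le1/\sigma$, a suitable $s=s(\sigma)$ proves (iii). ∎

### A.5. Proof of Theorem 1

The minimum in the theorem is at least $1/n$, so we may assume that $n$ is large. Write $\rho=\psi\psi^*$, and fix a grid value $p$ with $\tau_p(\rho)\le p/n$. We first show that
$$P(\|\hat\rho_p-\rho\|>r_p)\le n^{-2}. \tag{A.9}$$
If $\varepsilon=4N^4\sqrt{p/n}>1$, then $r_p>1$ and there is nothing to prove. Otherwise let $\psi_p$ be the point of the net in step 2 nearest to $\psi$, so that $\|\psi-\psi_p\|\le3\sqrt{p/n}$.

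*First half of the sample.* Fix a sector and a box $B$ of level $i$, and put $L=L_i$ and $R'=R/L$. Rescale by (A.6) and expand in the frame $\gamma_{jk}$. For $f$ in the unit ball of $\mathcal B_R$, the terms with $|j|>2R'N^3$ contribute $O(n^{-2})$ on the box. Only $O(R'^2N^3)$ coefficients remain. The functions $Uf$ therefore have a $1/n$-net in $L^2(B)$, chosen among themselves, of log-size at most $CR'^2N^3\log n$.

Merge all observations outside $B$ into one symbol. Through (3.1), each net element defines a law giving mass at most $1/4$ to $B$. For such laws the Hellinger distance is comparable to $\big\||Uf|-|Uf'|\big\|_{L^2(B)}$. Let $g_B$ be the modulus of the element selected by robust testing.

Since $B$ has duration $L^{-2}$,
$$\|U\psi-U\Pi\psi_p\|_{L^2(B)}\le CL^{-1}\sqrt{p/n}.$$
There are polynomially many boxes. With probability at least $1-n^{-3}$, all of them satisfy
$$L^2\,\big\|g_B-|U\Pi\psi_p|\big\|^2_{L^2(B)}\le\frac{CR^2N^3\log n}n\le\delta^2.$$
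On this event $\psi_p\in S$.

*Second half of the sample.* Condition on the first half. For $F\in\mathcal F_i$, consider the variable equal to $\pi(1+t^2)\overline{|\partial|F(x,t)}$ on observations in the sector of $F$, and zero otherwise. By (3.1) its mean is $[F,G_\rho]$. By Proposition 2(ii) its variance is at most $CRL_{i+1}\log^2n$.

Use the median of means with $z=N^5R/L_i$, which is $o(n)$. By Proposition 2(i) and a union bound, with probability at least $1-n^{-3}$ every test satisfies
$$|\ell(F)-[F,G_\rho]|^2\le\frac{CN^6R^2\log^2n}n\le\varepsilon^2.$$

Since $[F]\le C$, the criterion in step 3 is at most $2\varepsilon$ at $\psi_p$. Thus $\Delta=\psi_p\psi_p^*-\hat\rho_p$ satisfies $|[F,G_\Delta]|\le4\varepsilon$ for every test.

Suppose $\|\Delta\|\ge\varepsilon$. Then $a=\Delta\psi_p/\|\Delta\|$ belongs to $\mathcal A$. By (2.1), (3.2) and Proposition 2(iii),
$$\|\Delta\|=\mathrm{Tr}\{(a\psi_p^*)^*\Delta\}\le16(I+1)\varepsilon+\frac18\sum_{m=0}^3[G_{\Delta^{(m)}}]\le16(I+1)\varepsilon+\frac{\sqrt2}4\|\Delta\|.$$
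In all cases $\|\Delta\|\le32(I+1)\varepsilon$. This proves (A.9) for large $n$.

*Choice of the truncation size.* Put $\mathcal R=\min_{p\ge1}\{p/n+\tau_p(\rho)\}$. If no grid value has $\tau_p\le p/n$, then $\mathcal R\ge1/2$ and the theorem is trivial. Otherwise let $p_*$ be the smallest such value.

By (A.9), with probability at least $1-1/n$ we have $\|\hat\rho_p-\rho\|\le r_p$ for all grid values $p\ge p_*$. Then $\hat p\le p_*$ and $\|\hat\rho-\rho\|\le3r_{p_*}$.

If $p_*$ is the first grid value, then $p_*/n\le2\mathcal R\log_2n$. If not, then $\tau_{p_*/2}>p_*/(2n)$, and so $p_*/n\le2\mathcal R$. Therefore
$$E\|\hat\rho-\rho\|^2\le9N^{10}\frac{p_*}n+\frac1n\le C_\kappa n^\kappa\,\mathcal R.\qquad∎$$

### A.6. Proof of Theorem 2

Let $m$ be the largest index with $t_m\ge m/n$. Then $1\le m\le n$, and taking $p=m+1$ shows that $\min_p\{p/n+t_p\}\le4m/n$. Put $s=m/(4n)$ and
$$\psi_\omega=\sqrt{1-s}\,e_1+\sqrt{s/m}\sum_{j=2}^{m+1}\omega_je_j,\qquad\omega\in\{-1,1\}^m.$$
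These states lie in $\mathcal P$, and their mean photon number is at most $ms\le mt_m$.

Changing one sign gives inner product $1-1/(2n)$. The two $n$-fold tensor powers then have overlap at least $1/2$. Under any measurement, their outcome laws are within total variation distance $\sqrt3/2$.

Finally, $\rho_{j1}=\omega_j\sqrt{s(1-s)/m}$ and
$$\|\check\rho-\rho\|^2\ge\sum_{j=2}^{m+1}|\check\rho_{j1}-\rho_{j1}|^2.$$
Assouad's lemma gives a risk of at least $cs$, averaged over $\omega$. ∎
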